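# Certifying the Value-at-Risk of a Contextual LP Policy: Sharp Rates at an Accurate Forecast

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust contextual linear programming (LP) seeks decisions with small value-at-risk (VaR) given the covariates. The predict-then-calibrate method of Sun, Liu and Li has a marginal guarantee, which does not bound this objective. We determine how tight an upper confidence bound on the average VaR of a fixed policy can be. Costs are bounded, and tightness is measured when a smooth forecast of the cost distribution is accurate. The bound must remain valid when the forecast is wrong.

With one cost per context, nonatomic covariates and no smoothness of the true law, every valid bound also bounds the average CVaR, so it cannot converge to its target. Suppose next that the conditional law of the standardized cost is $s$-Hölder in total variation, with $s\le1$, and that the $d$-dimensional covariates have a density bounded above and below. The optimal excess from $T$ samples then has order $T^{-\beta}$, where

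$$\beta=\min\left\{\frac12,\ \frac{2s(5s+d)}{(3s+d)(4s+d)}\right\}.$$

Thus the rate $T^{-1/2}$ is attainable exactly when $s/d\ge(3+\sqrt{41})/16$. Finally, $m\ge2$ independent costs per context remove the need for smoothness. For nonatomic covariates and a non-constant forecast VaR, the optimal excess then has order $T^{-1/2}+(m^2T)^{-3/8}$. The upper and lower bounds match without logarithmic factors.

## 1 Introduction

In contextual LP, a decision $x(z)$ is chosen after seeing covariates $z$ and before seeing the cost vector $c$. Sun, Liu and Li (2023), henceforth SLL, study the objective $\mathrm{VaR}_\alpha[c^\top x\mid z]$. They fit a predictor, calibrate an uncertainty set around it, and solve a robust LP. Their experiments rank policies by the average of this objective over $z$, computed from 1000 simulated costs at each test context.

Their guarantee concerns a different quantity. Corollary 1 of SLL says that the realized cost is at most the robust optimal value with probability at least $\alpha$, averaged over $z$. To go beyond averages, their Proposition 5 assumes that the residual law is $s$-Hölder in total variation and states a rate of $T^{-s/(2s+2d)}\log T$ for estimating it. This leaves open how well data can certify the objective itself. We answer this question in the case most favorable to their approach, where the prediction is already accurate and only the certificate is missing.

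Our contributions are as follows. Costs lie in a known bounded range throughout.

- First, without smoothness, a certificate for the average VaR is also a certificate for the average CVaR whenever the covariates are nonatomic. A better predictor does not close this gap.
- Second, under a Hölder condition of the SLL type and a covariate density bounded above and below, we find the optimal rate $T^{-\beta}$ at an accurate forecast. This is the main result. The lower bound hides a fine perturbation at a position set by a coarse perturbation, and a multiscale algorithm matches it.
- Third, with $m\ge2$ costs per context and no smoothness, we find the corresponding rate $T^{-1/2}+(m^2T)^{-3/8}$. In particular, pairs give $T^{-3/8}$.

The related work falls into four groups.

**Calibrated robust optimization.** Patel et al. (2023) and Zhao et al. (2026) bound the loss in decision quality on the event that a conformal set covers the realized parameter. Chen et al. (2026) compare a learned polyhedral set with an oracle set. These results build on marginal coverage and do not give confidence bounds for the average conditional VaR.

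**Distribution-free conditional inference.** Barber (2020) and Medarametla and Candès (2021) show that distribution-free intervals for a conditional mean or median cannot shrink when covariates are nonatomic. The closest work to ours is Lee and Barber (2021). They check a hypothesized regression function using repeated covariate values, and obtain the optimal width $M^{1/4}T^{-1/2}$ for the conditional mean when there are about $M$ equally likely values. Lee, Barber and Willett (2023) use repeated measurements to control the second moment of conditional miscoverage. We borrow both the indistinguishability argument and the use of pairs from this literature. Our target is an average of quantiles, so first-order errors cancel and the rate is set by a nonsmooth remainder.

**Posterior quantiles.** Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) characterize the distributions of conditional quantiles that a signal can induce. Our Proposition 1 is a short combination of their extremal signal with Barber's argument, and we include it as a baseline.

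**Functional estimation.** Chaudhuri et al. (1997) obtain root-$T$ inference for average derivatives of conditional quantiles under smoothness in both the covariates and the response. For smooth integral functionals, the usual rate is $T^{-\min\{1/2,\,4s/(4s+d)\}}$, with its transition at $s/d=1/4$ (Birgé and Massart, 1995; Robins et al., 2009). We assume no smoothness of the true law in the response, and obtain a different exponent which, to our knowledge, is new. Requiring validity on a large class and measuring length on a small one follows Cai and Low (2004). Our proofs use the quantile expansion of Bahadur (1966) and the mixture method of Ingster and Suslina (2003).

## 2 Problem Setup

Fix $\alpha\in(0,1)$ and constraints $(A,b)$. The problem of SLL is

$$\min_x\ \mathrm{VaR}_\alpha[c^\top x\mid z]\quad\text{s.t. } Ax=b,\ x\ge0,$$

where $\mathrm{VaR}_\alpha$ is the smallest $\alpha$-quantile. We take $z\in[0,1]^d$, with marginal law $P_z$. Let $x(\cdot)$ be any feasible policy built from earlier data, and put $y=c^\top x(z)$. The quantity to be certified is

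$$V(P)=\mathbb E\big[\mathrm{VaR}_\alpha(y\mid z)\big].$$

We also write $\mathrm{CVaR}_\alpha=(1-\alpha)^{-1}\int_\alpha^1\mathrm{VaR}_t\,dt$.

The earlier data also supply a forecast $H(z,\cdot)$ of the quantile function of $y$ given $z$.

**Assumption 1.** The function $H:[0,1]^d\times[0,1]\to[0,1]$ is measurable and twice continuously differentiable in its second argument, with $0<\kappa\le\partial_uH\le1$ and $|\partial_u^2H|\le1$. The cost $y$ lies in $[H(z,0),H(z,1)]$.

Assumption 1 is in force throughout. Other finite bounds reduce to it by shifting and rescaling the cost. Its only restriction on the true law is the range of $y$.

Define the *score* $u\in[0,1]$ by $y=H(z,u)$, and let $\mu_z$ be its law given $z$. Writing $q(\mu)$ for the smallest $\alpha$-quantile of $\mu$, we have

$$V(P)=\mathbb E\,H(z,q(\mu_z)).$$

Let $\lambda$ be the uniform law on $[0,1]$, and set

$$g(z)=\partial_uH(z,\alpha),\qquad \Delta^2=\mathbb E\,\chi^2(\mu_z\|\lambda)\in[0,\infty].$$

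We call $\Delta$ the forecast error. The symbol $P_0$ denotes a law under which the forecast is exact, meaning that $\mu_z=\lambda$ for all $z$.

The validation data consist of $T$ independent contexts, each with $m$ conditionally independent scores. Section 3 treats $m=1$, as in SLL, and Section 4 treats $m\ge2$. Fix $\delta\in(0,1/4]$. A *certificate for a class* $\mathcal M$ is a possibly randomized statistic $\hat V$ such that

$$\mathbb P_P\big(\hat V\ge V(P)\big)\ge1-\delta\qquad\text{for every }P\in\mathcal M.$$

Let $\mathcal M_{\rm all}$ be the class of all laws of $(z,u)$. Our lower bounds also cover procedures that observe the whole vector $c$: hold the law of $c$ given $(z,y)$ fixed, so that $c$ can be simulated.

The positive constants $C,C_1,c_0$, and those implicit in $\asymp$, depend only on $\alpha,\delta,\kappa$ and, where it is imposed, the parameters of Assumption 2 below. The value of $C$ may change from line to line. A *dyadic number* is one of $1,\frac12,\frac14,\dots$, and a *level-$i$ cube* is a cell of the regular partition of $[0,1]^d$ with side $2^{-i}$.

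## 3 Certificates for Robust Contextual LP

### 3.1 Lower Bounds

We start with the distribution-free setting of Corollary 1 of SLL. All proofs are in the appendices.

**Proposition 1.** *Let $m=1$ and let $\hat V$ be a certificate for $\mathcal M_{\rm all}$. For every $T$ and every $P$ with nonatomic $P_z$,*

$$\mathbb P_P\Big(\hat V\ge\mathbb E\big[\mathrm{CVaR}_\alpha(y\mid z)\big]\Big)\ge1-\delta.$$

*Conversely, there is a certificate for $\mathcal M_{\rm all}$ that, under every $P_0$, exceeds this average CVaR by at most $CT^{-1/2}$ with probability at least $1-\delta$.*

Under $P_0$, the average CVaR exceeds $V(P_0)$ by at least $\kappa(1-\alpha)/2$. Hence no change to the calibration step yields a consistent distribution-free certificate, even with a perfect forecast. We therefore turn to smoothness.

**Assumption 2.** The covariates have a density $p$ with $0<\underline p\le p\le\bar p$. For some $s\in(0,1]$ and $L>0$,

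$$\mathrm{TV}(\mu_z,\mu_{z'})\le L\|z-z'\|_2^s\qquad\text{for all }z,z'.$$

The parameters $s,L,\underline p,\bar p$ are known, and we denote the class by $\mathcal M_s$. SLL place the Hölder condition on the residual vector, and Section 3.3 relates the two versions. Define

$$s_*=\frac{3+\sqrt{41}}{16}\approx0.588,\qquad \bar s=\min\{s,s_*d\},\qquad \beta_0=\frac{2\bar s}{4\bar s+d},\qquad \beta=\beta_0\,\frac{5\bar s+d}{3\bar s+d}.$$

This $\beta$ is the exponent in the abstract, because $\frac{2s(5s+d)}{(3s+d)(4s+d)}\le\frac12$ is equivalent to $8s^2-3sd-d^2\le0$. Note that $\beta_0<\beta<2\beta_0$.

**Proposition 2.** *Let $m=1$. For all sufficiently large $T$, every certificate $\hat V$ for $\mathcal M_s$ and every $P_0\in\mathcal M_s$ satisfy*

$$\mathbb P_{P_0}\big(\hat V\ge V(P_0)+c_0T^{-\beta}\big)\ge\tfrac12.$$

*This remains true if $p$ is known and validity is required only when every $\mu_z$ has a density with values in $[1/2,3/2]$.*

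Here is the intuition when $s\le s_*d$. On cubes of side $h_0$, shift the quantile by a random amount of order $h_0^s$. These shifts are undetectable when $T^2h_0^{4s+d}\lesssim1$, but they average to zero.

On much smaller cubes of side $h_1$, perturb the density by a constant amount, with a random sign, in a window of width about $h_1^s$ around the *shifted* quantile. The two signs move the quantile by unequal amounts, which leaves a bias of order $h_1^s$. A window at a known position could be detected once $T^2h_1^{2s+d}\gg1$. The coarse shift hides it among about $(h_0/h_1)^s$ positions, so detection requires $T^2h_1^{2s+d}\gtrsim(h_0/h_1)^s$. Solving the two relations gives $h_1^s\asymp T^{-\beta}$.

The bound also limits decisions about whether to adopt a policy.

**Corollary 1.** *In the setting of Proposition 2, let a baseline have known value $V_{\rm b}$. Suppose a rule adopts $x(\cdot)$ with probability at most $\delta$ whenever $P\in\mathcal M_s$ and $V(P)>V_{\rm b}$. If $V_{\rm b}-V(P_0)<c_0T^{-\beta}$, then under $P_0$ it adopts $x(\cdot)$ with probability at most $1/2$.*

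### 3.2 A Multiscale Algorithm

The algorithm corrects the forecast to first order. It then uses pairs of nearby samples to bound the remaining error.

For dyadic $\ell$, let $\mathcal J_\ell$ be the partition of $[0,1]$ into the intervals $((j-1)\ell,j\ell]$, with $0$ added to the first. For $R\in(0,1]$, define

$$w_R(J)=\frac1{1+\operatorname{dist}(\alpha,J)/R},\qquad k_{\ell,R}(u,u')=\sum_{J\in\mathcal J_\ell}w_R(J)\big(1_J(u)-\ell\big)\big(1_J(u')-\ell\big).$$

If $u,u'$ are independent with law $\mu$, this kernel has mean

$$Q_{\ell,R}(\mu)=\sum_{J\in\mathcal J_\ell}w_R(J)\big(\mu(J)-\ell\big)^2.$$

Given a dyadic resolution $\gamma$, set $\iota(u)=|J\cap[0,\alpha]|/\gamma$, where $J\in\mathcal J_\gamma$ contains $u$.

---

**Algorithm 1: Multiscale VaR Certification**

1. **Input:** data $(z_t,u_t)_{t=1}^T$, forecast $H$, constant $C_1$.
2. Set $i_0=\lceil(\beta_0/\bar s)\log_2T\rceil$ and $i_1=\lceil(\beta/\bar s)\log_2T\rceil$. Put
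$$a_i=2^{-\lceil i\bar s\rceil},\qquad\rho=a_{i_0},\qquad\gamma=a_{i_1},\qquad e_i=\gamma\,2^{-(i_1-i)(d-\bar s)/8}.$$
3. Compute the corrected estimate
$$\hat V_0=\frac1T\sum_{t}\big[H(z_t,\alpha)+g(z_t)(\alpha-\iota(u_t))\big].$$
4. Form a list of *checks* $(i,a,R,e)$, consisting of $(i_0,1,1,\rho)$ and of $(i,a_i,\rho,e_i)$ for $i_0\le i\le i_1$.
5. For each check, each dyadic $\ell\in[\gamma,a]$ and each weight $\pi\in\{1,1+g\}$, compute the threshold $\theta=e^2(\ell/a)^{1/4}$ and the statistic
$$\hat S=\frac{2^{id}}{T(T-1)}\sum_{t\ne t'}1\{z_t,z_{t'}\text{ share a level-}i\text{ cube}\}\,\pi(z_t)\pi(z_{t'})\,k_{\ell,R}(u_t,u_{t'}).$$
6. Let $\hat\Lambda$ be the maximum of $1$ and all the ratios $\hat S/\theta$.
7. **Output:** $\hat V=\hat V_0+C_1\hat\Lambda\gamma$.

---

### 3.3 Algorithm Analysis

**Proposition 3.** *Let $m=1$ and $T\ge2$. There is a choice of $C_1$ such that, for every $P\in\mathcal M_s$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

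$$V(P)\le\hat V\le V(P)+C\big(1+\Delta^2T^{2\beta_0}\big)\,T^{-\beta}.$$

Validity does not depend on the quality of the forecast. It also allows the true conditional laws to have atoms and gaps. The excess matches Proposition 2 whenever $\Delta=O(T^{-\beta_0})$. Since $\beta_0<0.36$, this includes forecasts whose error decays at the parametric rate.

The table compares exponents for $s=1$. The other columns concern different targets and are shown for scale.

| $d$ | SLL, Prop. 5 | Pointwise estimation | Goodness-of-fit testing | **VaR certification** | Smooth functionals |
|---|---|---|---|---|---|
| 1 | 1/4 | 1/3 | 2/5 | **1/2** | 1/2 |
| 2 | 1/6 | 1/4 | 1/3 | **7/15** | 1/2 |
| 10 | 1/22 | 1/12 | 1/7 | **15/91** | 2/7 |

We now relate Assumption 2 to the condition of SLL on the residual $r=c-\hat f(z)$ of a predictor $\hat f$. For a fixed decision $x$, take a location forecast $H_x(z,u)=\hat f(z)^\top x+G_x^{-1}(u)$ satisfying Assumption 1, where $G_x$ is a distribution function. The score $G_x(r^\top x)$ is a fixed function of $r$, so it inherits the Hölder condition. For a one-variable LP with $x\ne0$, the two Hölder conditions are equivalent.

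The same reasoning covers policies with finitely many values $x_1,\dots,x_K$, such as vertex solutions of the box algorithm of SLL. The proof of Proposition 3 bounds $\mathbb E H(z,q(\mu_z))$ without using $\kappa>0$ or any continuity of $H$ in $z$. It therefore applies to $1\{x(z)=x_j\}H_{x_j}$ with the score $G_{x_j}(r^\top x_j)$. Summing these $K$ certificates, each with error probability $\delta/K$, certifies the policy.

## 4 Extension to Repeated Observations

Suppose each context $z_t$ comes with conditionally independent scores $u_{t1},\dots,u_{tm}$, as in the evaluation protocol of SLL. We now drop Assumption 2.

---

**Algorithm 2: VaR Certification from Repeated Observations**

1. **Input:** data $(z_t,u_{t1},\dots,u_{tm})_{t=1}^T$, forecast $H$, constant $C_1$.
2. Set $\tau=1/(m\sqrt T)$. Round $\tau^{1/2}$ and $\tau^{3/4}$ down to dyadic numbers $\rho$ and $\gamma$.
3. Compute $\hat V_0$ as in Algorithm 1, averaging $\iota$ over the $m$ scores of each context.
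4. For $(a,R,e)\in\{(1,1,\rho),(\rho,\rho,\gamma)\}$ and dyadic $\ell\in[\gamma,a]$, compute
$$\theta=e^2(\ell/a)^{1/4},\qquad\hat S=\frac1{Tm(m-1)}\sum_t\sum_{j\ne j'}k_{\ell,R}(u_{tj},u_{tj'}).$$
5. Let $\hat\Lambda$ be the maximum of $1$ and all the ratios $\hat S/\theta$.
6. **Output:** $\hat V=\hat V_0+C_1(T^{-1/2}+\hat\Lambda\gamma)$.

---

**Proposition 4.** *Let $m\ge2$ and $T\ge1$.*

*(a) There is a choice of $C_1$ such that, for every $P\in\mathcal M_{\rm all}$, the output of Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$V(P)\le\hat V\le V(P)+C\Big[T^{-1/2}+\big(1+\Delta^2m\sqrt T\big)(m^2T)^{-3/8}\Big].$$

*(b) Every certificate for $\mathcal M_{\rm all}$ and every $P_0$ with nonatomic $P_z$ satisfy*

$$\mathbb P_{P_0}\Big(\hat V\ge V(P_0)+c_0\big[\operatorname{Var}(H(z,\alpha))\,T^{-1/2}+(m^2T)^{-3/8}\big]\Big)\ge\tfrac12.$$

At an exact forecast, a second observation per context thus reduces the excess from a constant to $T^{-3/8}$. In the setting of part (b), the rate $T^{-1/2}$ is attainable exactly when $m\gtrsim T^{1/6}$. If the forecast VaR is non-constant and the total number $mT$ of draws is fixed, the best rate is $(mT)^{-3/7}$.

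## 5 Conclusion

We have determined the price of certifying the objective of robust contextual LP when the forecast is accurate. Without smoothness, the price is the gap between CVaR and VaR. Under Assumption 2 it is $T^{-\beta}$, and with repeated observations it is $T^{-1/2}+(m^2T)^{-3/8}$.

Our upper bounds also hold for inaccurate forecasts, but we do not claim that their dependence on a large $\Delta$ is optimal. We have not optimized the constants. Finding the sharp dependence on $\Delta$ and removing the lower bound on the covariate density remain open.

## Appendix A: Supplementary for Section 3

The proofs use three standard tools, Lemmas 5–7, which are collected in Appendix C.

### A.1 Proof of Proposition 1

Let $Y_z(t)=\mathrm{VaR}_t(y\mid z)$ and fix $\alpha'\in(0,\alpha)$. Divide $(\alpha',1)$ into $K$ equal intervals with left endpoints $t_1,\dots,t_K$. Let $U_j$ have density $1$ on $(0,\alpha')$, density $K$ on the $j$th interval, and density zero elsewhere.

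Take the law of $Y_z(U_j)$ as the $j$th conditional cost law in Lemma 5. These $K$ laws average to the law of $y$ given $z$. Since $m=1$, the data law in that lemma is exactly $\mathbb P_P$.

By monotonicity, $\mathbb P(Y_z(U_j)<Y_z(t_j))\le\alpha'<\alpha$. So the $j$th law has $\mathrm{VaR}_\alpha$ at least $Y_z(t_j)$. Since $Y_z$ is monotone with values in $[0,1]$,

$$\frac1K\sum_jY_z(t_j)\ge\mathrm{CVaR}_{\alpha'}(y\mid z)-\frac1K.$$

Apply Lemma 5, then let $K\to\infty$ and $\alpha'\uparrow\alpha$. This proves the first claim.

For the converse, Rockafellar and Uryasev (2002) show that $\mathrm{CVaR}_\alpha(y)=\min_t\{t+\mathbb E(y-t)_+/(1-\alpha)\}$, with the minimum attained at $\mathrm{VaR}_\alpha(y)$. Hence the bounded variable

$$H(z,\alpha)+\frac{(y-H(z,\alpha))_+}{1-\alpha}$$

has mean at least the average CVaR, with equality under $P_0$. The average CVaR is at least $V(P)$. By Chebyshev's inequality, the sample mean of this variable plus $CT^{-1/2}$ has both required properties. ∎

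### A.2 Proofs of Proposition 2 and Corollary 1

Put $\alpha_0=\min\{\alpha,1-\alpha\}/2$ and $\phi=\alpha_0^{-1}(1_{[1-\alpha_0,1]}-1_{[0,\alpha_0]})$. Then $\int_0^1\phi=0$ and

$$\int_0^u\phi=-1\qquad\text{for }|u-\alpha|\le\alpha_0.\tag{1}$$

Let $\epsilon\in(0,1)$ be a small constant. The constants $C$ below do not depend on it.

If $s>s_*d$, then $\beta=1/2$. Give every $\mu_z$ the density $1+\epsilon T^{-1/2}\phi$. By (1), this raises $V$ by at least $\kappa\epsilon T^{-1/2}$. The $\chi^2$ divergence of the data law from $\mathbb P_{P_0}$ is at most $e^{C\epsilon^2}-1$, so Lemma 6 gives the claim.

Now suppose $s\le s_*d$. Let $h_0=2^{-i_0}$ and $h_1=2^{-i_1}$, with $i_0,i_1$ as in Algorithm 1. Then

$$h_0^s\asymp T^{-\beta_0},\qquad h_1^s\asymp T^{-\beta},\qquad T^2h_0^{4s+d}\asymp1,\qquad T^2h_1^{3s+d}\asymp h_0^s.\tag{2}$$

**Construction.** For a cube $B$ of side $h$, let $\Gamma_B(z)=\min\{1,4\operatorname{dist}(z,\mathbb R^d\setminus B)/h\}$. This function vanishes outside $B$ and is $(4/h)$-Lipschitz. It equals $1$ on the *core* of $B$, the concentric cube of side $h/2$.

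Let $B$ range over the level-$i_0$ cubes. For large $T$, the core of $B$ is a union of level-$i_1$ cubes, up to boundaries. Call these the fine cubes of $B$, written $B'\prec B$. Set

$$a=\epsilon h_1^s,\qquad N=\lfloor h_0^s/(4h_1^s)\rfloor,\qquad\psi=\tfrac12\big(1_{[-1,1)}-1_{[1,3)}\big).$$

Draw shifts $v_B$ uniformly from $\{4ja:j\in\mathbb Z,\ |j|\le N\}$ and signs $\omega_{B'}$ uniformly from $\{\pm1\}$, all independently. Denote the whole collection by $\omega$. Let $P_\omega$ have covariate density $p$ and conditional score density $1+f_\omega$, where

$$f_\omega(z,u)=\sum_B\Big[v_B\Gamma_B(z)\phi(u)+\sum_{B'\prec B}\omega_{B'}\Gamma_{B'}(z)\,\psi\Big(\frac{u-\alpha-v_B}a\Big)\Big].$$

For large $T$, the $\psi$ terms are supported in $|u-\alpha|<\alpha_0$, where $\phi$ vanishes, and $|f_\omega|\le1/2$. Each term integrates to zero in $u$.

View a term attached to a cube of side $h$ as a map from $z$ to $L_1[0,1]$. It is bounded by $C\epsilon h^s$ and is $C\epsilon h^{s-1}$-Lipschitz, so it is $s$-Hölder with constant $C\epsilon$. At most four terms are nonzero at one or both of any two given points. Hence $P_\omega\in\mathcal M_s$ for small $\epsilon$.

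**Increase in the objective.** Let $v(z)=q(\mu_z)-\alpha$ under $P_\omega$. For $z\in B$ outside the fine cubes, (1) gives $v(z)=v_B\Gamma_B(z)$, which has mean zero over $\omega$.

For $z\in B'\prec B$, put $\vartheta=\omega_{B'}\Gamma_{B'}(z)$. For $|t|\le1$, the distribution function at $\alpha+v_B+at$ equals $\alpha+a[t+\vartheta(1+t)/2]$. The bracket vanishes at $t=-\vartheta/(2+\vartheta)\in[-1/3,1]$. Therefore

$$v(z)=v_B-\frac{a\vartheta}{2+\vartheta},\qquad\mathbb E_\omega v(z)=\frac{a\,\Gamma_{B'}(z)^2}{4-\Gamma_{B'}(z)^2}\ge0.$$

This mean equals $a/3$ on the cores of the fine cubes, whose total volume is $4^{-d}$. Since $|v|\le2h_0^s$, Taylor's theorem gives

$$\mathbb E_\omega V(P_\omega)-V(P_0)\ge\kappa\underline p\,4^{-d}a/3-2h_0^{2s}.$$

The last term is $o(a)$ because $2\beta_0>\beta$.

The difference $V(P_\omega)-V(P_0)$ is a sum of $h_0^{-d}$ independent terms, each bounded by $Ch_0^{s+d}$. By (2) and $\beta\le1/2$, its variance is at most $Ch_0^{2s+d}=o(1/T)=o(a^2)$. Thus, for large $T$, with probability at least $7/8$ over $\omega$,

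$$V(P_\omega)\ge V(P_0)+\kappa\underline p\,4^{-d}a/6.\tag{3}$$

**Indistinguishability.** Let $\mathbb Q=\mathbb E_\omega P_\omega^{\otimes T}$, and let $\tilde\omega$ be an independent copy of $\omega$. With inner products in $L_2(P_0)$,

$$1+\chi^2(\mathbb Q\|P_0^{\otimes T})=\mathbb E\big(1+\langle f_\omega,f_{\tilde\omega}\rangle\big)^T\le\mathbb E\,e^{T\langle f_\omega,f_{\tilde\omega}\rangle}.$$

Distinct shifts give disjoint windows, and $\int\psi^2=1$. Hence

$$T\langle f_\omega,f_{\tilde\omega}\rangle=\sum_B\big(X_B+1\{v_B=\tilde v_B\}Y_B\big),$$

where

$$X_B=Tv_B\tilde v_B\|\phi\|_2^2\int\Gamma_B^2\,p,\qquad Y_B=Ta\sum_{B'\prec B}\omega_{B'}\tilde\omega_{B'}\int\Gamma_{B'}^2\,p.$$

The variable $X_B$ is symmetric. By (2), $|X_B|\le C\epsilon^2Th_0^{2s+d}\le\bar X$, where $\bar X=C\epsilon^2h_0^{d/2}\to0$.

The variable $Y_B$ is a Rademacher sum independent of the shifts. So $\mathbb Ee^{Y_B}\le e^{\bar Y}$, where, again by (2),

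$$\bar Y=(h_0/h_1)^d\big(Ta\bar ph_1^d\big)^2\le C\epsilon^2h_0^d\,(h_0/h_1)^s.$$

Here $\bar Y\to0$, since $2(d+s)/(4s+d)>1/2\ge\beta$. Also $2N+1\asymp(h_0/h_1)^s$. It follows that

$$\mathbb E\,e^{X_B+1\{v_B=\tilde v_B\}Y_B}\le e^{\bar X^2/2}+\frac{e^{\bar X}(e^{\bar Y}-1)}{2N+1}\le1+C\epsilon^2h_0^d.$$

Multiplying over the $h_0^{-d}$ independent cubes gives $\chi^2\le e^{C\epsilon^2}-1$, which is at most $1/16$ for small $\epsilon$.

By validity and (3), $\mathbb Q(\hat V\ge V(P_0)+c_0T^{-\beta})\ge1-\delta-1/8\ge5/8$. Lemma 6 proves Proposition 2. All the alternatives used the same $p$ and had conditional densities in $[1/2,3/2]$, which gives its last sentence.

For Corollary 1, output $V_{\rm b}$ when the rule adopts the policy and $1$ otherwise. This is a certificate for $\mathcal M_s$, so Proposition 2 applies. ∎

### A.3 Lemmas for the Upper Bounds

**Flattening.** Given a law $\mu$, spread its mass uniformly within each interval of $\mathcal J_\gamma$. This operation is linear, does not increase total variation distance, and preserves $Q_{\ell,R}$ for dyadic $\ell\ge\gamma$. It preserves the distribution function at positive multiples of $\gamma$, so it moves the $\alpha$-quantile by at most $\gamma$.

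Let $F$ be the distribution function of the flattened $\mu_z$, and let $q$ be its $\alpha$-quantile. We suppress the dependence on $z$. Put

$$\xi(u)=F(u)-u,\qquad v=q-\alpha,\qquad\mathrm{Rem}=\xi(\alpha)-\xi(q).$$

Since $F$ is continuous, $F(q)=\alpha$. Thus $v=-\xi(q)=-\xi(\alpha)+\mathrm{Rem}$. Also $\mathbb E[\iota(u)\mid z]=F(\alpha)$. Taylor's theorem now gives, for any covariate law,

$$\Big|\mathbb EH(z,q(\mu_z))-\mathbb E\big[H(z,\alpha)+g(z)(\alpha-\iota(u))\big]\Big|\le\gamma+\tfrac12\mathbb Ev^2+\big|\mathbb E[g\,\mathrm{Rem}]\big|.\tag{4}$$

For dyadic $a\ge\gamma$, define $G_{a,R}(\mu)=\sum_\ell\sqrt{Q_{\ell,R}(\mu)}$, where the sum is over dyadic $\ell\in[\gamma,a]$.

**Lemma 1.** *Let $\mu$ be flattened, and let $I\subset[0,1]\cap[\alpha-D,\alpha+D]$ be an interval. Then*

$$\big|\mu(I)-|I|\big|\le2\sqrt{(1+D/R)(1+|I|/a)}\;G_{a,R}(\mu).$$

*Proof.* Take the maximal dyadic intervals inside $I$ with lengths in $[\gamma,a]$. There are at most $|I|/a$ of length $a$ and at most two of each smaller length. The rest of $I$ consists of at most two pieces of intervals of $\mathcal J_\gamma$. By flatness, the absolute deviation of such a piece is at most that of its whole interval.

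So at each length we need at most $4+|I|/a$ distinct intervals $J$, each meeting $I$. Each has $1/w_R(J)\le1+D/R$. Apply Cauchy–Schwarz at each length and sum. ∎

**Lemma 2.** *For dyadic $\ell\le R\le1$ and every law $\mu$,*

$$\iint k_{\ell,R}^2\,d\mu\,d\mu\le C\big(\ell R+Q_{\ell,R}(\mu)\big),\qquad Q_{\ell,R}(\mu)\le\ell\,\chi^2(\mu\|\lambda).$$

*Proof.* Expanding the kernel gives $\sum_Jw_R(J)1_J(u)1_J(u')$ and three terms that are each bounded in absolute value by $\ell\le\sqrt{\ell R}$. The first term has second moment

$$\sum_Jw_R(J)^2\mu(J)^2\le2\ell^2\sum_Jw_R(J)^2+2Q_{\ell,R}(\mu).$$

Moreover, $\sum_Jw_R(J)^2\le4\sum_{j\ge0}(1+j\ell/R)^{-2}\le8R/\ell$. This proves the first bound. When the divergence is finite, the second follows from $(\mu(J)-\ell)^2\le\ell\int_J(d\mu/d\lambda-1)^2$. ∎

**Lemma 3.** *Suppose that $\tau\le C\sqrt{\ell R}$, that $\hat S$ has mean $S\ge0$, and that*

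$$\operatorname{Var}\hat S\le C\big[S\tau\sqrt{\ell R+S}+\tau^2(\ell R+S)\big].\tag{5}$$

*Put $\eta=\tau\sqrt{\ell R}$. Then, for every $\theta'>0$,*

$$\mathbb P\big(|\hat S-S|>(S+\theta')/2\big)\le C\sqrt{\eta/\theta'}.$$

*Proof.* We have $\tau^2(\ell R+S)\le C\eta(\eta+S)$, so the variance is at most $C\sqrt\eta\,(S+\eta)^{3/2}$. Chebyshev's inequality gives the claim for $\theta'\ge\eta$. For smaller $\theta'$ it is trivial. ∎

The next lemma is the main step. It concerns Algorithm 1, where we may assume $s=\bar s$. Indeed, $s>\bar s$ forces $d=1$, and lowering the exponent then only enlarges $\mathcal M_s$. In particular $s<d$.

Let $S=\mathbb E\hat S$ for each statistic in Step 5, and let $\Lambda$ be the maximum of $1$ and all the ratios $S/\theta$.

**Lemma 4.** *For every $P\in\mathcal M_s$, we have $|V(P)-\mathbb E\hat V_0|\le C\Lambda\gamma$.*

*Proof.* Fix $\pi\in\{1,1+g\}$ and put $d\nu=\pi\,dP_z$. Unmarked norms are in $L_2(\nu)$. Let $\mu_B$ be the $\nu$-average of the flattened $\mu_z$ over a cube $B$. Let $\mu^i=\mu^i_z$ be $\mu_B$ for the level-$i$ cube containing $z$. Write $F_i$ for its distribution function, $q_i$ for its $\alpha$-quantile, and $\xi_i(u)=F_i(u)-u$. Assumption 2 gives

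$$\|F-F_i\|_\infty\le C_0a_i,\qquad C_0=2Ld^{s/2}.\tag{6}$$

*Step 1: what the checks control.* For level-$i$ cubes, $\underline p\le2^{id}\nu(B)\le2\bar p$. Therefore

$$S=2^{id}\sum_B\nu(B)^2Q_{\ell,R}(\mu_B)\asymp\int Q_{\ell,R}(\mu^i)\,d\nu.\tag{7}$$

For each check $(i,a,R,e)$, Minkowski's inequality gives

$$\|G_{a,R}(\mu^i)\|\le C\sqrt\Lambda\,e\sum_\ell(\ell/a)^{1/8}\le C\sqrt\Lambda\,e.\tag{8}$$

Write $G_i=G_{a_i,\rho}(\mu^i)$ and $W=1+|v|/\rho$. By (6) and Lemma 1, $|v|=|\xi(q)|\le C_0\rho+CG_{1,1}(\mu^{i_0})$. Hence

$$\|W\|\le C\sqrt\Lambda,\qquad\|G_i\|\le C\sqrt\Lambda\,e_i.\tag{9}$$

*Step 2: cancellation between levels.* Put $D_i=F_i-F_{i-1}$. For each fixed $u$, $D_i(u)$ has $\nu$-integral zero on every level-$(i-1)$ cube. Since $q_{i-1}$ is constant on such a cube, $\int D_i(q_{i-1})\,d\nu=0$. Similarly, $\int\xi(\alpha)\,d\nu=\int\xi_{i_0}(\alpha)\,d\nu$.

By (6), $\xi$ differs from $\xi_{i_0}+\sum_{i=i_0+1}^{i_1}D_i$ by at most $C_0\gamma$. Thus

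$$\Big|\int\mathrm{Rem}\,d\nu\Big|\le C\gamma+\int|\xi_{i_0}(q)-\xi_{i_0}(\alpha)|\,d\nu+\sum_{i=i_0+1}^{i_1}\int|D_i(q)-D_i(q_{i-1})|\,d\nu.\tag{10}$$

By Lemma 1, the first integrand on the right is at most $2WG_{i_0}$.

*Step 3: the increment at one level.* We claim that, at every $z$,

$$|D_i(q)-D_i(q_{i-1})|\le CW(G_i+G_{i-1}).\tag{11}$$

Let $I$ be the interval between $q$ and $q_{i-1}$. Note that $a_i\le a_{i-1}\le\min\{2a_i,\rho\}$.

Suppose first that $|I|\le2C_0a_{i-1}$. Then $I$ lies within $|v|+2C_0\rho$ of $\alpha$. The left side of (11) equals $|\mu^i(I)-\mu^{i-1}(I)|$. Applying Lemma 1 to both measures proves (11).

Otherwise, take $I'\subset I$ of length $2C_0a_{i-1}$ with endpoint $q$. Since $F_{i-1}(q_{i-1})=\alpha=F(q)$, (6) gives

$$\mu^{i-1}(I')\le\mu^{i-1}(I)=|F_{i-1}(q)-F(q)|\le C_0a_{i-1}.$$

So $I'$ has a mass deficit of at least $C_0a_{i-1}$, and Lemma 1 forces $C_0a_{i-1}\le CWG_{i-1}$. By (6), the left side of (11) is at most $4C_0a_{i-1}$. This proves (11) in the second case.

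*Step 4: summation.* Since $s<d$, we have $\sum_ie_i\le C\gamma$. Cauchy–Schwarz and (9)–(11) give $|\int\mathrm{Rem}\,d\nu|\le C\Lambda\gamma$. This holds for both weights, so taking their difference gives $|\mathbb E[g\,\mathrm{Rem}]|\le C\Lambda\gamma$.

Finally, (9) and $2\beta_0>\beta$ give $\mathbb Ev^2\le C\Lambda\rho^2\le C\Lambda\gamma$. Now apply (4). ∎

### A.4 Proof of Proposition 3

We continue to assume $s=\bar s$. Put $\tau_i=2^{id/2}/T$. Since $\rho\asymp h_0^s$ and $\gamma\asymp h_1^s$, (2) gives

$$\tau_{i_0}\asymp\rho^2,\qquad\tau_{i_1}\sqrt{\gamma\rho}\asymp\gamma^2,\qquad\frac{\tau_i\sqrt{a_i\rho}}{e_i^2}\asymp2^{-(i_1-i)(d-s)/4}.\tag{12}$$

In particular, $\tau_i\le\tau_{i_1}\le C\gamma\le C\sqrt{\ell R}$ for every statistic in Step 5.

Each $\hat S$ is a U-statistic whose kernel is an inner product of bounded finite-dimensional features. By Lemma 2 and (7), the kernel has second moment at most

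$$4\cdot2^{2id}\sum_B\nu(B)^2\iint k_{\ell,R}^2\,d\mu_B\,d\mu_B\le C2^{id}(\ell R+S).$$

Lemma 7 therefore gives (5) with $\tau=\tau_i$. Moreover,

$$\frac\eta\theta=\frac{\tau_i\sqrt{aR}}{e^2}\Big(\frac\ell a\Big)^{1/4}.$$

By (12), the sum of $\sqrt{\eta/\theta}$ over all the statistics is bounded by a constant, since it is geometric in both $\ell$ and $i$.

Apply Lemma 3 with $\theta'=K\theta$ for a large constant $K$. With probability at least $1-\delta/2$, all the statistics satisfy $|\hat S-S|\le(S+K\theta)/2$. On this event,

$$\Lambda/(K+2)\le\hat\Lambda\le(K+2)\Lambda.\tag{13}$$

The summands of $\hat V_0$ are bounded. So, with probability at least $1-\delta/2$, $|\hat V_0-\mathbb E\hat V_0|\le CT^{-1/2}\le C\gamma$. On both events, Lemma 4 and (13) show that a large enough $C_1$ gives

$$V(P)\le\hat V\le V(P)+C\Lambda\gamma.$$

It remains to bound $\Lambda$. Convexity of $Q_{\ell,R}$, (7) and Lemma 2 give $S\le C\ell\Delta^2$. Hence $S/\theta\le Ca\Delta^2/e^2$.

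Every check satisfies $a\rho^2\le Ce^2$. This is immediate for the first check. For the others, (12) gives $a_i\rho^2\le C\tau_i\sqrt{a_i\rho}\le Ce_i^2$. Therefore $\Lambda\le C(1+\Delta^2/\rho^2)$. Substituting $\rho\asymp T^{-\beta_0}$ and $\gamma\asymp T^{-\beta}$ completes the proof. ∎

## Appendix B: Supplementary for Section 4

### B.1 Proof of Proposition 4(a)

Condition on the contexts and let $\nu$ be their empirical distribution. Each $\hat S$ has conditional mean $S=T^{-1}\sum_tQ_t$, where $Q_t=Q_{\ell,R}(\mu_{z_t})$. Define $\Lambda$ from these means as before.

Let $\sigma_t^2=\iint k_{\ell,R}^2\,d\mu_{z_t}d\mu_{z_t}$. By Lemma 2,

$$\max_t\sigma_t^2\le\sum_t\sigma_t^2\le CT(\ell R+S).$$

Lemma 7 bounds the conditional variance of $\hat S$ by $T^{-2}\sum_t(4Q_t\sigma_t/m+4\sigma_t^2/m^2)$. This gives (5) with $\tau=1/(m\sqrt T)$.

We have $\tau\le2\gamma\le2\sqrt{\ell R}$, and both checks satisfy $\tau\sqrt{aR}\asymp e^2$. So Lemma 3 and a geometric sum over $\ell$ give (13) with probability at least $1-\delta/4$.

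Let $W=1+|v|/\rho$. Lemma 1 gives

$$|v|\le CG_{1,1}(\mu_z),\qquad|\mathrm{Rem}|\le2W\,G_{\rho,\rho}(\mu_z).$$

As in (8), $\|G_{1,1}\|\le C\sqrt\Lambda\rho$ and $\|G_{\rho,\rho}\|\le C\sqrt\Lambda\gamma$ in $L_2(\nu)$. Hence $\int v^2d\nu\le C\Lambda\rho^2\le C\Lambda\gamma$ and $\int|\mathrm{Rem}|\,d\nu\le C\Lambda\gamma$. Applying (4) with covariate law $\nu$ yields

$$\Big|\frac1T\sum_tH(z_t,q(\mu_{z_t}))-\mathbb E[\hat V_0\mid z_1,\dots,z_T]\Big|\le C\Lambda\gamma.$$

By Chebyshev's inequality, with probability at least $1-\delta/2$, the two quantities on the left are within $CT^{-1/2}$ of $V(P)$ and $\hat V_0$, respectively. For large $C_1$, it follows that

$$V(P)\le\hat V\le V(P)+C(T^{-1/2}+\Lambda\gamma).$$

Both checks satisfy $a\rho^2\le Ce^2$. So Lemma 2 gives

$$\Lambda\le C\Big(1+\rho^{-2}\int\chi^2(\mu_z\|\lambda)\,d\nu\Big).$$

By Markov's inequality, the integral is at most $4\Delta^2/\delta$ with probability at least $1-\delta/4$. Since $\rho^{-2}\asymp m\sqrt T$ and $\gamma\asymp(m^2T)^{-3/8}$, a union bound finishes the proof. ∎

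### B.2 Proof of Proposition 4(b)

It suffices to prove the bound for each of the two terms separately, use the larger one, and halve the constant.

Let $a=\epsilon(m^2T)^{-1/4}$ for a small constant $\epsilon$. With $\phi$ from A.2, put

$$\psi_0(t)=1\{2<|t|\le4\}-1\{|t|\le2\},\qquad f(u)=a\phi(u)+\sqrt a\,\psi_0\big((u-\alpha)/a\big).$$

For small $\epsilon$, both $1+f$ and $1-f$ are positive densities. For $|v|\le2a$, their distribution functions at $\alpha+v$ are $\alpha+v\mp a\mp\sqrt a\,v$. Their $\alpha$-quantiles are therefore $\alpha+v_\pm$, where

$$v_\pm=\frac{\pm a}{1\mp\sqrt a},\qquad|v_\pm|\le2a,\qquad\frac{v_++v_-}2=\frac{a^{3/2}}{1-a}.$$

Apply Lemma 5 to these two laws. By Taylor's theorem,

$$\bar V-V(P_0)\ge\kappa a^{3/2}-2a^2\ge\kappa a^{3/2}/2.$$

Since $\|f\|_2^2=a^2(\|\phi\|_2^2+8)$, the data law $\mathbb Q$ of that lemma satisfies

$$1+\chi^2(\mathbb Q\|\mathbb P_{P_0})=\left[\frac{(1+\|f\|_2^2)^m+(1-\|f\|_2^2)^m}2\right]^T\le\cosh\big(m\|f\|_2^2\big)^T\le e^{C\epsilon^4}.$$

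Lemma 6 gives the term $(m^2T)^{-3/8}$.

For the other term, keep $\mu_z=\lambda$ and multiply $dP_z$ by $1+\epsilon T^{-1/2}(H(z,\alpha)-V(P_0))$. This raises $V$ by $\epsilon T^{-1/2}\operatorname{Var}(H(z,\alpha))$. The data laws have $\chi^2$ divergence at most $e^{\epsilon^2}-1$, so Lemma 6 applies again. ∎

## Appendix C: Auxiliary Lemmas

The first lemma is a version of the argument in Barber (2020) and Lee and Barber (2021).

**Lemma 5.** *Let $P_z$ be nonatomic and let $\mu_z^{(1)},\dots,\mu_z^{(K)}$ be conditional score laws. Put $\bar V=K^{-1}\sum_j\mathbb EH(z,q(\mu_z^{(j)}))$. Let $\mathbb Q$ be the data law in which each context $z_t$ receives an independent uniform hidden index $j_t$, and its $m$ scores are drawn independently from $\mu_{z_t}^{(j_t)}$. Then every certificate for $\mathcal M_{\rm all}$ satisfies $\mathbb Q(\hat V\ge\bar V)\ge1-\delta$.*

*Proof.* Partition the covariate space into $M$ sets of probability $1/M$, and give each set an independent uniform index. This defines a random law $P_\omega\in\mathcal M_{\rm all}$. The variable $V(P_\omega)$ has mean $\bar V$ and variance at most $1/M$.

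The mixture of the data laws agrees with $\mathbb Q$ on the event that the contexts lie in distinct sets. This event fails with probability at most $T^2/M$. Hence, for every $\epsilon>0$,

$$\mathbb Q(\hat V\ge\bar V-\epsilon)\ge1-\delta-\frac1{M\epsilon^2}-\frac{T^2}M.$$

Let $M\to\infty$ and then $\epsilon\downarrow0$. ∎

**Lemma 6.** *If $\chi^2(\mathbb Q\|\mathbb P)\le1/16$ and $\mathbb Q(E)\ge5/8$, then $\mathbb P(E)\ge1/2$.*

*Proof.* By Cauchy–Schwarz, $\mathrm{TV}(\mathbb Q,\mathbb P)\le\frac12\sqrt{\chi^2(\mathbb Q\|\mathbb P)}\le1/8$. ∎

**Lemma 7.** *Let $\Phi_1,\dots,\Phi_n$ be bounded i.i.d. random vectors, with $n\ge2$. Put $S=\|\mathbb E\Phi_1\|_2^2$ and $\sigma^2=\mathbb E\langle\Phi_1,\Phi_2\rangle^2$. The average of $\langle\Phi_j,\Phi_{j'}\rangle$ over $j\ne j'$ has mean $S$ and variance at most $4S\sigma/n+4\sigma^2/n^2$.*

*Proof.* By the formula of Hoeffding (1948), the variance equals

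$$\frac{4(n-2)}{n(n-1)}\operatorname{Var}\langle\Phi_1,\mathbb E\Phi_1\rangle+\frac2{n(n-1)}\operatorname{Var}\langle\Phi_1,\Phi_2\rangle.$$

The matrix $\mathbb E\Phi_1\Phi_1^\top$ has Frobenius norm $\sigma$, so its operator norm is at most $\sigma$. The first variance is therefore at most $S\sigma$. The second is at most $\sigma^2$. ∎
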